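# Multiscale Comparison of Trending Coefficients: What Can Be Clustered Can Be Certified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale tests state, with family-wise error control, which units of a panel have different time-varying coefficients and when. Clustering methods answer the same question from much weaker signals, but they presuppose that groups exist. We show that the error guarantee is asymptotically free. Take any estimator that recovers the groups and their timing when a small fraction of the periods is missing. Rerunning it a fixed number of times yields a test that reaches the same conclusion and controls the family-wise error rate for all coefficient functions, grouped or not. For independent blocks of time and exchangeable errors, the guarantee holds in finite samples, for any number of units and without moment or smoothness conditions. In particular, a clustering reproduced on $B$ random half-samples separates two identical units with probability at most $3/(B+1)$. We then derive the exact boundary for resolving a localized episode of heterogeneity. Tests that compare two series at a time miss this boundary by an unbounded factor.

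## 1 Introduction

There are two established ways to study heterogeneity in panels with time-varying coefficients. The first assumes a latent group structure and estimates it (Bonhomme and Manresa, 2015; Chen, 2019). Such estimators pool the whole cross-section, but their guarantees fail when the groups are absent or poorly separated. The second tests, for every pair of units and every time interval, whether the coefficients agree (Khismatullina and Vogt, 2022; Khismatullina and van der Sluis, 2025, henceforth KS). The resulting confidence statements need no group structure. However, each comparison uses only two series and is corrected for all other pairs and intervals. KS obtain their clusters from the test statistics, so the clusters inherit these costs. This raises the question of how much of the cost is inherent in the confidence statement.

In this paper, we show that for complete recovery of the structure, asymptotically none of it is. We reverse the order of KS and derive the test from the clustering. A method chosen by the user is run on several random subsets of the time periods. A finding is reported if every run produces it. No test statistic, long-run variance or critical value is computed.

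Our main result has two parts. First, such a report controls the family-wise error rate (FWER) for all coefficient functions. The number of runs does not depend on the number of units, the sample size or the number of intervals searched (Theorems 4.1 and 4.2). Second, any estimator can be used in this way (Theorem 4.3). Hence, in every model that treats the units symmetrically, certifying which units differ and when is no harder than estimating it from an arbitrarily slightly smaller sample. The model is needed only for power.

This reduction turns recovery thresholds into testing thresholds. For a grouped episode of unknown location and length, we find the exact boundary for every number of units $N$ (Theorem 5.1). Suppose that two equal groups differ on a fraction $h$ of the sample, and let $\Delta$ be their standardized distance. The boundary is then
$$\Delta^2=8\max\{\log N,\;N^{-1}\log(1/h)\},$$
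whereas every test built from pairwise differences needs $\Delta^2\ge 4\log(1/h)$. For coefficient functions of arbitrary shape, the gain can be polynomial in the sample size (Corollary 5.3).

The paper is related to three strands of literature. The first is multiscale testing. Dümbgen and Spokoiny (2001) obtain sharp constants for one series, and Chan and Walther (2015) for detecting a signal shared by many series. Cai, Sun and Wang (2019) show that statistics orthogonal to a difference can help in testing it. The two conditions in our boundary resemble those of Butucea, Ingster and Suslina (2015) for estimating a submatrix. None of these papers treats simultaneous statements about pairs of units and intervals.

The second strand is inference for clusters. Vogt and Schmid (2021) and Dzemski and Okui (2024) work within a group model. Gao, Bien and Witten (2024) and Wu, Bien and Panigrahi (2025) give selective tests for specific algorithms. Hung and Fithian (2019) and Sood (2025) show that the top of a ranking of scalar parameters can be verified without a multiplicity correction. Our results establish a similar phenomenon for arbitrary algorithms and error distributions.

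The third strand is resampling. The reproducibility of a cluster has been used as a measure of confidence at least since Felsenstein (1985). Stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013) bounds how often features with low selection probability appear stable. Here a false clustering may have selection probability one half, and symmetry is what rules it out. Theorem 4.2 extends the subsample property of the mean found by Hartigan (1969) to clustering algorithms. Our proofs borrow the swapping device of Barber and Candès (2015), the tournament idea of Barber et al. (2021), and the inequalities of Bonami (1970) and Borell (1982).

Section 2 introduces the model and Section 3 the test. Section 4 contains the general theory and Section 5 the exact boundaries. Section 6 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean and operator norms, $\lambda_{\min}$ for the smallest eigenvalue, and $|I|$ for the cardinality of a set $I$.

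## 2 The model framework

### 2.1 The model

As in KS, we observe
$$Y_{it}=X_t'\beta_i(t/T)+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$
with regressors $X_t\in\mathbb R^D$ and unknown functions $\beta_i:[0,1]\to\mathbb R^D$. Unless stated otherwise, the functions $\beta_i$ and the number $N$ are unrestricted.

### 2.2 Preliminary steps

We choose disjoint blocks $a=1,\dots,n$ of consecutive periods, possibly with gaps between them. Let $Z_{ia}$ be the data of unit $i$ in block $a$. This may be the raw observations $(X_t,Y_{it})$ or a summary, such as a least squares estimate. We arrange the data in an $N\times n$ array $Z$, whose columns correspond to blocks. For $R\subseteq\{1,\dots,n\}$, we write $Z_R$ for the columns in $R$.

A *$\rho$-subsample* is a random set $R$, independent of the data, that contains each block independently with probability $\rho$.

## 3 Testing procedure

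### 3.1 Hypothesis formulation

A *window* $I$ is a set of consecutive blocks. The local null hypotheses are
$$H_0^{[i,j]}(I):\quad \beta_i(t/T)=\beta_j(t/T)\ \text{ for all periods $t$ in the blocks of } I .$$
The FWER is the probability of rejecting at least one true hypothesis, over all pairs and all windows.

### 3.2 Construction of the test

A *grouping* of the units is either a labelling $g:\{1,\dots,N\}\to\{1,\dots,N\}$ or an unlabelled partition. A *description* is a collection
$$s=\big((I_1,g_1),\dots,(I_r,g_r)\big)$$
of disjoint windows, each with a grouping. Memberships may thus change over time.

Permutations $\pi=(\pi_1,\dots,\pi_r)$ of the units act on descriptions and on data. In $\pi s$, unit $i$ is renamed $\pi_v(i)$ in $g_v$. In $\pi z$, it is renamed $\pi_v(i)$ in the columns of $I_v$. Let $\tau_{ij,I}$ interchange $i$ and $j$ on the window $I$ only.

We say that $s$ *claims* $(i,j,I)$ if $I$ is one of its windows and $\tau_{ij,I}s\ne s$. For a labelling, this means that $i$ and $j$ have different labels. For a partition, it means that they lie in different groups and are not both singletons. A description is *false* if it claims some $(i,j,I)$ for which $H_0^{[i,j]}(I)$ is true.

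A *rule* $\mathcal A(R,z)$ is a measurable, possibly randomized, function of $(R,z_R)$ that returns a list of at most $L$ descriptions. It is *impartial* if
$$\mathbb P\big(s\in\mathcal A(R,z)\big)+\mathbb P\big(s\in\mathcal A(R,\tau_{ij,I}z)\big)\le1\tag{2}$$
for all fixed $R$ and $z$, whenever $s$ claims $(i,j,I)$. The probabilities refer to the rule's own randomization.

Condition (2) is mild. Suppose that the grouping on a window is computed from the data on that window by an algorithm that is *equivariant*, meaning that renaming the units renames its output. Then (2) holds however the windows are selected. In particular, the rule may search over all locations and scales using all retained data.

### 3.3 The testing procedure

Fix an impartial rule, a number $\rho\in[1/2,1)$ and an integer $B$.

- **Step 1.** Draw independent $\rho$-subsamples $R_1,\dots,R_B$.
- **Step 2.** Compute $\mathcal A(R_1,Z),\dots,\mathcal A(R_B,Z)$, with independent randomization.
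- **Step 3.** Report the descriptions that appear in all $B$ lists.

The decision rule is:

**(T)** Reject $H_0^{[i,j]}(I)$ if a reported description claims $(i,j,I)$.

## 4 Theory

### 4.1 Assumptions

- **(A1)** The columns of $Z$ are independent.
- **(A2)** If $\beta_i$ and $\beta_j$ agree on block $a$, then interchanging $Z_{ia}$ and $Z_{ja}$ leaves the distribution of column $a$ unchanged.

The columns need not be identically distributed and need not have moments. Assumption (A2) holds if the errors are exchangeable across units given the regressors, which allows for common shocks. It also allows unit-specific regressors if the pairs of regressors and errors are exchangeable.

Assumption (A2) takes the place of the equal long-run covariances assumed by KS. Some such condition is unavoidable, since an arbitrary algorithm might cluster the error variances. Without it, our theorems remain true if $H_0^{[i,j]}(I)$ is read as the statement that $i$ and $j$ are interchangeable in every block of $I$. Serial dependence is treated in Proposition 4.4.

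We call a procedure *honest* if its FWER is at most $\alpha\in(0,1)$ for all coefficient functions and all distributions satisfying (A1) and (A2).

### 4.2 Theoretical results

Put
$$\theta=\frac{1-\rho}{\rho}\in(0,1],\qquad \nu=\frac{\theta^2}{2+\theta}.$$

**Theorem 4.1 (Error control).** *Let (A1) and (A2) hold. For every impartial rule and every $B\ge3$, the test (T) satisfies*
$$\mathrm{FWER}\le L\Big(\frac{2}{B+1}\Big)^{\nu}.$$

The bound involves neither $N$, nor $T$, nor the number of descriptions among which the rule chooses. For half-samples and a fixed system of windows, it can be made nearly exact.

**Theorem 4.2 (Half-samples).** *Let (A1) and (A2) hold, let $\rho=1/2$, and fix disjoint windows $I_1,\dots,I_r$. Suppose that the rule is deterministic, returns either nothing or one description with a labelling on each of these windows, and satisfies $\mathcal A(R,\pi z)=\pi\mathcal A(R,z)$ for all $\pi=(\pi_1,\dots,\pi_r)$. Then, for every $B\ge1$,*
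$$\mathrm{FWER}\le\frac{3}{B+1}.$$
*The constant 3 cannot be replaced by any number below 2.*

Thus agreement on 59 half-samples gives a simultaneous 95% confidence statement. The rule still decides when the units differ, because it may return the constant labelling on a window.

We now turn to power. A *model* $\mathcal M$ is a set of distributions $P$ of $Z$, each with a true description $s(P)$. It is *symmetric* if, for every $P\in\mathcal M$ and all permutations $\pi$ on the windows of $s(P)$, the distribution of $\pi Z$ belongs to $\mathcal M$ and has description $\pi s(P)$. A model may specify the number of groups, the shapes of the coefficient functions and the error law. Define
$$e(\rho)=\inf_{\hat s}\sup_{P\in\mathcal M}\mathbb P\big(\hat s(R,Z_R)\ne s(P)\big),\qquad c(\alpha)=\inf_{\tilde s\text{ honest}}\ \sup_{P\in\mathcal M}\mathbb P\big(\tilde s(Z)\ne s(P)\big).$$
The first infimum is over all estimators based on a $\rho$-subsample. The second is over all honest procedures that report at most one description. Both may be randomized. Honesty is required for all distributions satisfying (A1) and (A2), including those outside $\mathcal M$.

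**Theorem 4.3 (Estimation and certification are equivalent).** *For every symmetric model, every $\alpha\in(0,1)$ and every $\rho\in[1/2,1)$,*
$$e(1)\le c(\alpha)\le 2B\,e(\rho),\qquad B=\lceil 2\alpha^{-1/\nu}\rceil .$$
*More precisely, every estimator with maximal error probability $e$ on $\rho$-subsamples yields an honest test that calls it $2B$ times and reports $s(P)$ with probability at least $1-2Be$ for all $P\in\mathcal M$.*

The number $B$ does not depend on the model. So if the structure can be estimated consistently when one percent of the blocks is missing, an honest test finds it with probability tending to one.

The converse also covers tests that do not report descriptions. Suppose that a test with FWER at most $\alpha$ rejects all false hypotheses on given windows with probability $p$. Then its rejections determine the true partitions on these windows with probability at least $p-\alpha$.

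Finally, we relax the assumptions. Let $\zeta$ be the total variation distance from the distribution of $Z$ to the set of distributions satisfying (A1) and (A2). Clearly, all FWER bounds above remain valid after adding $\zeta$.

**Proposition 4.4 (Time series).**

*(a) Let the process $(X_t,\varepsilon_{1t},\dots,\varepsilon_{Nt})$ be absolutely regular with mixing coefficients $\beta_{\rm mix}(\cdot)$, and let its distribution be invariant under permutations of the units. If $Z$ consists of the raw data on blocks separated by $\ell$ periods, then $\zeta\le n\beta_{\rm mix}(\ell)$.*

*(b) Let $N$ be fixed and the $\beta_i$ Lipschitz. Let $X_tX_t'$ be covariance stationary with positive definite mean $\Gamma$ and absolutely summable autocovariances. Suppose that, for some $q>4$, a matrix $\Sigma$ and independent standard Brownian motions $W_i$,*
$$\max_{i}\max_{t\le T}\Big\|\sum_{u\le t}X_u\varepsilon_{iu}-\Sigma^{1/2}W_i(t)\Big\|=o_p(T^{1/q}).$$
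*Use adjacent blocks of length $b=\lceil T^{1/2+1/q}\rceil$. Let $Z_{ia}$ be $\sqrt b$ times the least squares estimate on block $a$, plus independent $N(0,\sigma_0^2I_D)$ noise with any fixed $\sigma_0>0$. Then $\zeta\to0$.*

The coupling in (b) is the one on which the theory of KS rests. It requires only equal long-run covariances, and $b/T$ is of smaller order than their minimal bandwidth.

## 5 Clustering

In this section, we determine exactly how strong a group structure must be for it to be certified.

### 5.1 An episode of unknown location and length

Here the blocks are single periods. The following assumptions are used only for power.

- **(A3)** The $X_t$ are i.i.d. with a fixed distribution, $\|X_t\|\le C_X$, and $\Gamma=\mathbb E X_tX_t'$ is positive definite. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the regressors.
- **(A4)** There are a window $I_0$ of $m$ periods and a labelling $g_0$ with $K$ groups of sizes $N_1,\dots,N_K$, where $2\le K\le\bar K$, such that
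$$\beta_i(t/T)=\beta(t/T)+\delta_{g_0(i)}\mathbf 1\{t\in I_0\}.$$
The function $\beta$ is arbitrary. All quantities except $\bar K$ may depend on $T$. Moreover, $m\to\infty$ and $\min_{k\ne l}\Delta_{kl}\to\infty$, where
$$\Delta_{kl}^2=m(\delta_k-\delta_l)'\Gamma(\delta_k-\delta_l)/\sigma^2 .$$

There is no restriction on the growth of $N$. Divergence of $\Delta_{kl}$ is needed even to test one prespecified pair on a known window consistently. We normalize $\sum_kN_k\delta_k=0$ and define the total signal by
$$\Lambda^2=m\sum_kN_k\,\delta_k'\Gamma\delta_k/\sigma^2 .$$
For a labelling $g$, let $\mathrm{mult}(g)$ be the multinomial coefficient of its group sizes, and put $H(I,g)=\log(T/|I|)+\log\mathrm{mult}(g)$. The decisive quantity is
$$Q=\min\Big\{\frac{\Lambda}{\sqrt{2H(I_0,g_0)}},\ \min_{k\ne l}\frac{\Delta_{kl}}{\sqrt{2\log N_k}+\sqrt{2\log N_l}}\Big\},$$
where division by zero gives $\infty$. A test *resolves the episode* if, for every pair $i,j$ from different groups, it rejects $H_0^{[i,j]}(I)$ for some $I\subseteq I_0$.

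**Theorem 5.1 (Exact boundary).** *Let $\eta\in(0,1)$.*

*(a) There is an honest test, computable in time polynomial in $N$ and $T$, that resolves the episode with probability tending to one whenever (A3) and (A4) hold and $Q\ge1+\eta$. Its tuning depends only on $\alpha$, $\eta$, $\bar K$, $\sigma$ and $C_0=C_X^2/\lambda_{\min}(\Gamma)$.*

*(b) Let (A3) and (A4) hold with $Q\le1-\eta$. Then every test with FWER at most $\alpha$ under (A3) resolves the episode with probability at most $\alpha+o(1)$, for some position of $I_0$ and some assignment of the units to groups. This holds even if all other parameters are known.*

For (a), put $\kappa=\eta/20$ and $\rho=1-\kappa$. The grid $\mathcal G$ consists of the windows $(t_1,t_2]$ such that, for some level $j\ge0$, both endpoints are multiples of $\lceil\kappa2^j\rceil$ and $2^{j-1}\le t_2-t_1\le2^{j+1}$. Draw a uniform unit vector $w\in\mathbb R^D$, once for all runs. The rule acts on a subsample $R$ as follows.

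- **Step 1.** For $I\in\mathcal G$, put $M_I=\sum_{t\in I\cap R}X_tX_t'$ and $V_i(I)=\sigma^{-1}M_I^{-1/2}\sum_{t\in I\cap R}X_tY_{it}$.
- **Step 2.** For each $K'=2,\dots,\bar K$, split the points $V_i(I)$ into $K'$ clusters by single linkage. Label the clusters in increasing order of $w'\bar V_k$, where $\bar V_k$ is the cluster mean. Call this labelling $g$. Skip the case if $M_I$ is singular or a tie makes $g$ ambiguous.
- **Step 3.** With $\bar V$ the overall mean, compute the score
$$\Big(\sum_k|g^{-1}(k)|\,\|\bar V_k-\bar V\|^2\Big)^{1/2}-(1+\kappa)\sqrt{2H(I,g)}.$$
For each $K'$, list the $L_0$ pairs $(I,g)$ with the highest scores. The constant $L_0$ is specified in the proof.

A wrong value of $\sigma$ affects only power.

We call a test *pairwise* if its decisions about $i$ and $j$ depend on the data only through the regressors and the series $Y_{it}-Y_{jt}$. With known long-run covariance, the test of KS is pairwise.

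**Proposition 5.2.** *Let (A3) and (A4) hold with $\Delta_{kl}\le2(1-\eta)\sqrt{\log(T/m)}$, and let $i,j$ belong to groups $k,l$. For some position of $I_0$, a pairwise test with FWER at most $\alpha$ has probability at most $\alpha+o(1)$ of rejecting any $H_0^{[i,j]}(I)$ with $I\subseteq I_0$.*

For two equal groups, $\Lambda^2=N\Delta^2/4$, which gives the boundary displayed in the introduction with $h=m/T$. For fixed $N$ and $h\to0$, pairwise tests therefore need $N/2$ times the necessary value of $\Delta^2$. For $N\asymp\log(1/h)$, they need order $\log(1/h)$ where order $\log\log(1/h)$ suffices.

For fixed $N$, the second condition in $Q$ is automatic. Once the episode is visible in the panel as a whole, every diverging difference between two units can be certified, however slowly it diverges.

### 5.2 Coefficient functions of arbitrary shape

Theorem 4.3 also converts published recovery results into tests. Let the regressors be nonrandom and the errors i.i.d. $N(0,\sigma^2)$. On a given window $I$ of $p$ periods, let the units form $K$ groups of equal size with arbitrary coefficient functions $\gamma_1,\dots,\gamma_K$. Here $K$ is fixed and known, and $N\to\infty$. Put
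$$d_{kl,t}=X_t'(\gamma_k-\gamma_l)(t/T)/\sigma,\qquad \Delta_{kl}^2=\sum_{t\in I}d_{kl,t}^2,\qquad \bar\Delta^2=4\Big(1+\sqrt{1+\frac{Kp}{N\log N}}\Big)\log N .$$

**Corollary 5.3.** *Suppose that $\Delta_{kl}^2\ge(1+\eta)\bar\Delta^2$ and $\max_td_{kl,t}^2/\Delta_{kl}^2\to0$ for all $k\ne l$. Then an honest polynomial-time test rejects every false $H_0^{[i,j]}(I)$ with probability tending to one.*

Chen and Yang (2021, Theorem 2.3) show that below $(1-\eta)\bar\Delta^2$, no estimator recovers the groups uniformly over all group means and nearly equal group sizes. The honest test thus works down to the threshold for estimation.

In contrast, a pairwise test has trivial worst-case power when $\Delta^2=o(\sqrt p)$. Indeed, if $d_{kl,t}=\pm\Delta/\sqrt p$ with independent random signs, the chi-square divergence of the difference series from the null is $\cosh(\Delta^2/2p)^p-1\to0$. For $N\asymp p$, the certifiable difference per period therefore drops from order $p^{-1/4}$ to order $\sqrt{\log p/p}$, without any smoothness.

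## 6 Conclusion

Simultaneous confidence statements about which units differ and when can be made as soon as the group structure can be estimated. The statements remain valid if there are no groups. They certify differences between groups, and not equality within groups.

Three limitations remain. The number of runs grows quickly as $\rho\to1$, so the exact boundaries are asymptotic results, and Theorem 4.2 is the version with practical constants. A description is reported whole or not at all. One can therefore split $\alpha$ between our test and that of KS, which keeps their local power when there is no clear grouping. Finally, units with unequal long-run covariances are not covered.

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* **43** 2055–2085.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* **49** 486–507.

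Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** 335–402.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* **83** 1147–1184.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

Butucea, C., Ingster, Y. I. and Suslina, I. A. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. *ESAIM Probab. Stat.* **19** 115–134.

Cai, T. T., Sun, W. and Wang, W. (2019). Covariate-assisted ranking and screening for large-scale two-sample inference. *J. R. Stat. Soc. B* **81** 187–234.

Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* **43** 1865–1895.

Chen, J. (2019). Estimating latent group structure in time-varying coefficient panel data models. *Econom. J.* **22** 223–240.

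Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* **67** 4223–4238. Numbering as in arXiv:2001.01194.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

Dzemski, A. and Okui, R. (2024). Confidence set for group membership. *Quant. Econ.* **15** 245–277.

Felsenstein, J. (1985). Confidence limits on phylogenies: an approach using the bootstrap. *Evolution* **39** 783–791.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.* **119** 332–342.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* **64** 1303–1317.

Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Ann. Statist.* **47** 758–782.

Khismatullina, M. and van der Sluis, B. (2025). Multiscale comparison of nonparametric trending coefficients. arXiv:2511.12600.

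Khismatullina, M. and Vogt, M. (2022). Multiscale comparison of nonparametric trend curves. arXiv:2209.10841.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* **72** 417–473.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* **154** 299–336.

Penrose, M. D. (1998). Extremes for the minimal spanning tree on normally distributed points. *Adv. Appl. Probab.* **30** 628–639.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* **75** 55–80.

Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.

Vogt, M. and Schmid, M. (2021). Clustering with statistical error control. *Scand. J. Stat.* **48** 729–760.

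Wu, D., Bien, J. and Panigrahi, S. (2025). Hierarchical clustering with confidence. arXiv:2512.06522.

## Appendix A. Proofs

We use two inequalities on the discrete cube. Let $x$ be uniform on $\{-1,1\}^d$ and let $0\le r<1$. Let $y$ be *$r$-correlated* with $x$, meaning that each $y_a$ equals $x_a$ independently with probability $(1+r)/2$. For every real function $v$,
$$\mathbb E\,v(x)v(y)\le\big(\mathbb E|v(x)|^{1+r}\big)^{2/(1+r)}.\tag{A.1}$$
For any two sets $A,A'$ of the same probability $p$,
$$\mathbb P(x\in A,\ y\in A')\ge p^{2/(1-r)}.\tag{A.2}$$
These are due to Bonami (1970) and Borell (1982). See Theorem 3.1 and Corollary 3.5 in Mossel et al. (2006).

**Lemma A.1.** *For $J\subseteq\{1,\dots,d\}$ and $x\in\{-1,1\}^d$, let $F(J,x)\in[0,1]$ depend on $x$ only through $x_J$, and suppose that $F(J,x)+F(J,-x)\le1$. Let $u(x)$ be the expectation of $F(J,x)$ over a $\rho$-subsample $J$. Then, for uniform $x$ and $B\ge3$,*
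$$\mathbb E\,u(x)^B\le\Big(\frac2{B+1}\Big)^{\nu}\,\mathbb E\,u(x).$$

*Proof.* **Step 1.** We first show that $u$ is rarely close to one. Fix $\epsilon\in[0,1]$, and let $A=\{u\ge1-\epsilon\}$ have probability $p$. Draw $x$ and $J$ independently. Put $y=x$ on $J$ and $y=-x$ off $J$. Then $y$ is $(2\rho-1)$-correlated with $x$, and $y$ is also independent of $J$. Since $F(J,x)=F(J,y)\le1-F(J,-y)$,
$$1\le\{1-F(J,x)\}+\{1-F(J,-y)\}.$$
Multiply by the indicator of $\{x\in A,\,-y\in A\}$ and take expectations. Each term on the right contributes at most $\epsilon p$. Hence (A.2) gives
$$p^{1+1/\theta}=p^{1/(1-\rho)}\le\mathbb P(x\in A,\ y\in-A)\le2\epsilon p ,$$
so that $p\le(2\epsilon)^\theta$.

Let $U$ be the maximum of $B$ independent uniform variables on $[0,1]$, independent of $x$. By Jensen's inequality,
$$\mathbb E\,u^B=\mathbb P(u\ge U)\le\mathbb E\{2(1-U)\}^\theta\le\Big(\frac2{B+1}\Big)^\theta.\tag{A.3}$$

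**Step 2.** Put $\bar u=\mathbb E\,u$ and $v=u^{1/\rho}$. Now let $y$ equal $x$ on $J$ and be redrawn uniformly off $J$. Then $y$ is $\rho$-correlated with $x$, and
$$\mathbb E\big[\mathbb E(v(x)\mid J,x_J)^2\big]=\mathbb E\,v(x)v(y).$$
Note that $1+1/\rho=2+\theta$ and $\mathbb EF^2\le\bar u$. The Cauchy–Schwarz inequality and (A.1) yield
$$\mathbb E\,u^{2+\theta}=\mathbb E\big[F(J,x)\,\mathbb E(v(x)\mid J,x_J)\big]\le\bar u^{1/2}\big(\mathbb E\,u^{2+\theta}\big)^{1/(1+\rho)}.$$
Rearranging and using $B\ge2+\theta$, we get
$$\mathbb E\,u^B\le\mathbb E\,u^{2+\theta}\le\bar u^{(2+\theta)/2}.\tag{A.4}$$

**Step 3.** Raise (A.3) to the power $\theta/(2+\theta)$ and (A.4) to the power $2/(2+\theta)$, and multiply. ∎

**Proof of Theorem 4.1.** Fix a false description $s$ and one of its claims $(i,j,I)$ for which the null hypothesis is true. For $x\in\{-1,1\}^I$, let $Z^x$ arise from $Z$ by interchanging $i$ and $j$ in the blocks with $x_a=-1$. By (A1) and (A2), $Z^x$ has the distribution of $Z$ for every $x$.

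Fix $z$, and let $F(J,x)$ be the probability that $s\in\mathcal A(R,z^x)$ given $R\cap I=J$. It depends on $x$ only through $x_J$. Since $z^{-x}=\tau_{ij,I}z^x$, condition (2) gives $F(J,x)+F(J,-x)\le1$. On the data $z^x$, one run lists $s$ with probability $u(x)$, and the test reports $s$ with probability $u(x)^B$. Applying Lemma A.1 and integrating over $z$, we obtain
$$\mathbb P(s\text{ is reported})\le\Big(\frac2{B+1}\Big)^\nu\,\mathbb P\big(s\in\mathcal A(R,Z)\big).$$
Now sum over all false $s$. The probabilities on the right add up to at most $L$. ∎

**Proof of Theorem 4.2.** **Step 1.** On each window $I_v$, divide the units into classes with equal coefficient functions. In each class, choose a matching that leaves at most one unit unmatched. Interchanging all matched units defines an involution $\pi=(\pi_1,\dots,\pi_r)$. Let $\mathcal S$ contain exactly one member of each pair $\{s,\pi s\}$ with $s\ne\pi s$.

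For $x\in\{-1,1\}^n$, let $Z^x$ arise by applying $\pi$ in the blocks with $x_a=-1$. It has the distribution of $Z$. Draw independent uniform vectors $x^0,\dots,x^B$. For $k\ne l$, put
$$R_{kl}=R_{lk}=\{a:x^k_a\ne x^l_a\},\qquad s_{kl}=\mathcal A(R_{kl},Z^{x^k}).$$
For each $k$, the $B$ outputs $(s_{kl})_{l\ne k}$ have the same joint distribution as the $B$ outputs of the test.

On $R_{kl}$, the array $Z^{x^l}$ equals $\pi Z^{x^k}$. Equivariance gives $s_{lk}=\pi s_{kl}$, so $s_{kl}$ and $s_{lk}$ cannot both lie in $\mathcal S$. Hence at most one of the $B+1$ indices $k$ has all its outputs in $\mathcal S$. The test therefore reports a member of $\mathcal S$ with probability at most $1/(B+1)$. The same holds for $\pi\mathcal S$, so
$$\mathbb P(\text{some $s$ with $\pi s\ne s$ is reported})\le\frac2{B+1}.\tag{A.5}$$

**Step 2.** Now choose the matchings uniformly at random. We show that every false $s$ satisfies $\mathbb P(\pi s=s)\le1/3$. Averaging (A.5) over $\pi$ then gives $\frac23\mathrm{FWER}\le2/(B+1)$, which is the assertion.

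Since $s$ is false, one of its labellings is nonconstant on some class, of size $c\ge2$ say. Let $A$ be the smallest nonempty level set of the labelling within this class, and put $k=|A|\le c/2$. If $\pi s=s$, then $\pi$ preserves $A$. By symmetry, the probability of this event is the fraction of $k$-subsets preserved by a fixed matching.

For $(c,k)=(2,1),(3,1),(4,1),(4,2)$, this fraction is $0,\frac13,0,\frac13$. For $c\ge5$, Vandermonde's identity shows that it is at most
$$\binom{\lfloor c/2\rfloor}{\lfloor k/2\rfloor}\Big/\binom ck\le\binom{\lceil c/2\rceil}{\lceil k/2\rceil}^{-1}\le\frac13 .$$

**Step 3.** For sharpness, take $N=2$, $X_t=1$, $\beta_1=\beta_2$, i.i.d. Gaussian errors, blocks of length one and a single window covering the sample. Label the two units according to the sign of $\sum_{t\in R}(Y_{1t}-Y_{2t})$. As $T\to\infty$, the $B$ standardized sums converge in distribution to $(\xi_0-\xi_k)/\sqrt2$, $k=1,\dots,B$, with i.i.d. standard normal $\xi_k$. These have a common sign exactly when $\xi_0$ is the largest or the smallest variable. This has probability $2/(B+1)$. ∎

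**Proof of Theorem 4.3.** An honest procedure is in particular an estimator, so $e(1)\le c(\alpha)$.

Given an estimator $\hat s$, define a rule with $L=1$ as follows. Compute $\hat s(R,z_R)$ and keep only its windows. Draw independent uniform permutations $\pi$ for these windows, and compute $s'=\hat s(R,(\pi z)_R)$. If $s'$ has the same windows, return $\pi^{-1}s'$. Otherwise return nothing.

The probability of returning a given $s$ is at most
$$f_s(z)=\mathbb P\big(\hat s(R,(\pi z)_R)=\pi s\big),$$
where $\pi$ is uniform on the windows of $s$. Let $s$ claim $(i,j,I)$, and write $\tau=\tau_{ij,I}$. Since $\pi\tau$ is again uniform, $f_s(\tau z)=f_{\tau s}(z)$. Since $\tau s\ne s$, the events defining $f_s(z)$ and $f_{\tau s}(z)$ are disjoint. Thus (2) holds. By Theorem 4.1 and the choice of $B$, the test is honest.

Under $P\in\mathcal M$, the first call of $\hat s$ misses $s(P)$ with probability at most $e$. For $\pi$ uniform on the windows of $s(P)$, the second call misses $\pi s(P)$ with probability at most $e$, because the model is symmetric. A union bound over the $B$ runs completes the proof. ∎

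**Proof of Theorem 5.1(a).** Given $w$, a listed labelling with $K'$ labels is an equivariant function of the data on its window. The rule is therefore impartial, with $L\le\bar KL_0$. By Theorem 4.1, the test is honest for a constant $B$. It remains to show that one run lists a suitable description, which depends on $w$ but not on the run, with probability tending to one.

Given the regressors and $R$,
$$V_i(I)=\mu(I)+\sigma^{-1}M_I^{-1/2}M_{I\cap I_0}\,\delta_{g_0(i)}+\xi_i(I),\tag{A.6}$$
where $\mu(I)$ does not depend on $i$, and $\xi_1(I),\dots,\xi_N(I)$ are i.i.d. $N(0,I_D)$. The first term of the score equals $\|P_gV(I)\|$. Here $P_g$ is an orthogonal projection of rank at most $\bar KD$ that removes $\mu(I)$.

**Step 1: The noise.** We claim that
$$\Xi:=\max_{I\in\mathcal G}\max_g\Big\{\|P_g\xi(I)\|-(1+\kappa)\sqrt{2H(I,g)}\Big\}\le O_p(1),$$
where $g$ runs over the labellings onto $\{1,\dots,K'\}$ with $2\le K'\le\bar K$. Gaussian concentration and a union bound give, for $x\ge0$,
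$$\mathbb P\big(\Xi>\sqrt{\bar KD}+x\big)\le e^{-x^2/2}\sum_{I\in\mathcal G}\Big(\frac{|I|}T\Big)^{1+\kappa}\sum_g\mathrm{mult}(g)^{-1-\kappa}.$$
Level $j$ contains at most $2T/(\kappa^22^j)$ windows, each of length at most $2^{j+1}$. The first sum is thus bounded by a geometric series, uniformly in $T$.

The second sum equals the sum of $\mathrm{mult}^{-\kappa}$ over all vectors of group sizes. Every size $N_k$ other than a largest one is at most $N/2$, so $\mathrm{mult}\ge\binom N{N_k}\ge2^{N_k}$. Hence this sum is at most
$$\sum_{K'\le\bar K}K'\Big(\sum_{c\ge1}2^{-\kappa c/\bar K}\Big)^{K'-1},$$
which does not depend on $N$. The claim follows.

**Step 2: A good window.** Let $2^j\le m<2^{j+1}$, and round the endpoints of $I_0$ inwards to multiples of $\lceil\kappa2^j\rceil$. For large $T$, this gives $I_1\in\mathcal G$ with $I_1\subseteq I_0$ and $|I_1|\ge(1-3\kappa)m$. By the law of large numbers, $M_{I_1}=\rho|I_1|(\Gamma+o_p(1))$. The group centres $\mu_k$ in (A.6) on $I_1$ therefore satisfy
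$$\mu_k-\mu_l=\chi\,\Delta_{kl}\,(e_{kl}+o_p(1)),\qquad \chi=\sqrt{\rho|I_1|/m}\ge1-3\kappa,$$
with nonrandom unit vectors $e_{kl}$.

The maximum of $c$ standard normal variables is $\sqrt{2\log c}+O_p(1)$, uniformly in $c$. Project the points onto the direction of $\mu_k-\mu_l$ and use $Q\ge1+\eta$. With probability tending to one, all distances between groups $k$ and $l$ are at least
$$\Big(1-4\kappa-\frac1{1+\eta}\Big)\Delta_{kl}\ge\frac\eta4\,\Delta_{kl}\to\infty .$$
By Lemma B.1 below, each group is connected by edges of length $O_p(1)$. So single linkage with $K'=K$ returns the true groups, with probability tending to one.

Moreover, $1/|w'e_{kl}|=O_p(1)$, and each cluster mean is within $O_p(1)$ of its centre. With probability tending to one, the order of the clusters is thus given by the signs of $w'e_{kl}$. The resulting labelling $g_1$ depends only on $w$.

Finally, $\|P_{g_1}V(I_1)\|=\chi\Lambda(1+o_p(1))$, because $\Lambda^2\ge\Delta_{kl}^2/2\to\infty$. Also, $H(I_1,g_1)=H(I_0,g_0)+O(1)$. With probability tending to one, the score of $(I_1,g_1)$ is therefore at least
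$$\Big(1-4\kappa-\frac{1+\kappa}{1+\eta}\Big)\Lambda\ge\frac\eta4\,\Lambda.\tag{A.7}$$

**Step 3: Few windows can compete.** By (A.6), every score on a window $I$ is at most $S(I)+\Xi$, where
$$S(I)^2=\sigma^{-2}\sum_i\big\|M_I^{-1/2}M_{I\cap I_0}\delta_{g_0(i)}\big\|^2 .$$
Using $M_{I\cap I_0}\preceq M_I$ and $M_{I\cap I_0}\preceq C_X^2|I\cap I_0|\,I_D$, we get
$$S(I)^2\le C_0\Lambda^2\,\frac{|I\cap I_0|}{m}\,\min\Big\{1,\frac{C_X^2m}{\lambda_{\min}(M_I)}\Big\}.$$
Fix an integer $\omega$ with $C_0\sqrt{2/\omega}\le\eta/8$, and put
$$\mathcal N=\{I\in\mathcal G:\ |I\cap I_0|>m/\omega,\ |I|<(2\omega+1)m\}.$$
If $I$ meets $I_0$ and $|I|\ge(2\omega+1)m$, then $I$ contains one of the two windows of length $\omega m$ adjacent to $I_0$. Apply the law of large numbers to these two windows. It gives $\lambda_{\min}(M_I)\ge\omega m\lambda_{\min}(\Gamma)/2$ for all such $I$ simultaneously, with probability tending to one. On this event,
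$$S(I)\le C_0\sqrt{2/\omega}\,\Lambda\le\eta\Lambda/8\qquad\text{for all }I\notin\mathcal N.$$
By Step 1 and (A.7), with probability tending to one only windows in $\mathcal N$ score as high as $(I_1,g_1)$.

The windows in $\mathcal N$ come from a bounded number of levels. On each level, their endpoints lie on a lattice of spacing at least $\kappa m/(2\omega)$, within a range of length $(4\omega+3)m$. Hence $|\mathcal N|\le L_0$ for a constant $L_0$ depending only on $\eta$ and $C_0$. With this choice, $(I_1,g_1)$ is listed with probability tending to one. ∎

**Proof of Theorem 5.1(b).** Consider $\lfloor T/m\rfloor$ disjoint positions of the episode and all labellings with the given group sizes. Index these configurations by $\vartheta$. Let $E_\vartheta$ be the event that the test resolves episode $\vartheta$ and rejects no hypothesis that is true under $\vartheta$.

Two such events are disjoint unless their positions and partitions agree. Every outcome thus lies in at most $K!$ of them. Since the FWER is at most $\alpha$, it suffices to show that the average of $P_\vartheta(E_\vartheta)$ tends to zero. By passing to subsequences, we may assume that one of the following cases holds for all $T$.

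*Case 1: $\Lambda\le(1-\eta)\sqrt{2H}$, where $H=H(I_0,g_0)$.* Then $H\to\infty$. Let $P_0$ be the distribution without an episode. Under $P_\vartheta$ and given the regressors, $\log(dP_\vartheta/dP_0)$ is $N(\Lambda_X^2/2,\Lambda_X^2)$, where $\Lambda_X/\Lambda\to1$ in probability. It therefore exceeds $(1-\eta)H$ with probability $o(1)$, and this probability is the same for all $\vartheta$. Hence
$$P_\vartheta(E_\vartheta)\le o(1)+e^{(1-\eta)H}P_0(E_\vartheta).$$
There are at least $e^H/2$ configurations. The average is thus at most $o(1)+2K!\,e^{-\eta H}\to0$.

*Case 2: $\Delta_{kl}\le(1-\eta)(r_k+r_l)$, where $r_k=\sqrt{2\log N_k}$ and $N_k\ge N_l$.* Then $N_k\to\infty$. Fix the position, and put the uniform prior on the labellings. Given the regressors, the vectors $V_i(I_0)=\mu_{g_0(i)}+\xi_i$, computed from the full sample, are sufficient. Write $\mu_l-\mu_k=\Delta_Xe$ with a unit vector $e$. Then $\Delta_X/\Delta_{kl}\to1$ in probability.

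Exchanging the labels of a unit $i$ in group $k$ and a unit $j$ in group $l$ changes the log-likelihood by
$$\Delta_X\,(e'\xi_i-e'\xi_j-\Delta_X).$$
Some $j$ has $-e'\xi_j\ge r_l-O_p(1)$. The number of $i$ with $e'\xi_i\ge(1-\eta/2)r_k$ is binomial with diverging mean. So the number of labellings more likely than the true one diverges in probability, and the posterior probability of the true labelling tends to zero.

Write $p_\vartheta$ for the posterior probabilities. Then
$$\big(\mathbb E\max_\vartheta p_\vartheta\big)^2\le\mathbb E\sum_\vartheta p_\vartheta^2=\mathbb E\,p_{\rm true}\to0 .$$
The average of $P_\vartheta(E_\vartheta)$ equals $\mathbb E\sum_\vartheta p_\vartheta\mathbf 1_{E_\vartheta}$, which is at most $K!\,\mathbb E\max_\vartheta p_\vartheta\to0$. ∎

**Proof of Proposition 5.2.** Let $\vartheta$ run over the disjoint positions only. Let $E_\vartheta$ be the event that $H_0^{[i,j]}(I)$ is rejected for some $I$ inside position $\vartheta$ and for no $I$ disjoint from it. These events are disjoint and depend only on the regressors and $Y_{it}-Y_{jt}$.

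For these data, the log-likelihood ratio is as in Case 1 above, with $\Lambda^2$ replaced by $\Delta_{kl}^2/2$. By assumption, this is at most $2(1-\eta)^2\log(T/m)$. The argument of Case 1 now applies with $H=\log(T/m)$. ∎

**Proof of Corollary 5.3.** Corollary 2.2 of Chen and Yang (2021) concerns $N$ independent vectors in $\mathbb R^p$ with $N(0,I_p)$ noise and a fixed number $K$ of equal clusters. It states that their semidefinite program recovers the partition if all squared distances between centres are at least $(1+\eta')\bar\Delta^2$. The probability of failure is at most $C(\log N)^{-c}$, where $C,c>0$ depend only on $\eta'>0$.

Choose $\rho\in[1/2,1)$ with $\rho(1+\eta)>1$, and apply this program to the vectors $(Y_{it}/\sigma)_{t\in I\cap R}$. The squared distance $\sum_{t\in I\cap R}d_{kl,t}^2$ has mean $\rho\Delta_{kl}^2$ and variance at most $\Delta_{kl}^2\max_td_{kl,t}^2$. It therefore equals $(\rho+o_p(1))\Delta_{kl}^2$. The dimension is at most $p$, and $\bar\Delta$ increases with the dimension. So the estimator is consistent on $\rho$-subsamples.

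Now apply Theorem 4.3 to the model consisting of the given distribution and its relabellings on $I$. ∎

## Appendix B. Additional Proofs

The next lemma is a weak form of a result of Penrose (1998). We include a short proof.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. $N(0,I_D)$, and join two points if their distance is at most $2d$. The probability that the graph is disconnected tends to zero as $d\to\infty$, uniformly in $k$.*

*Proof.* Let $d\ge3$. For $\|x\|>d$, let $U(x)$ be the unit ball centred at $x-(d-1)x/\|x\|$. Its points lie within distance $d$ of $x$ and have norm at most $\|x\|-d+2<\|x\|$. Its Gaussian probability therefore satisfies $p(x)\ge c\exp\{-(\|x\|-d+2)^2/2\}$, with $c$ depending only on $D$.

Suppose that $U(\xi_i)$ contains a sample point whenever $\|\xi_i\|>d$. Then every point is linked, along decreasing norms, to a point of norm at most $d$. All points of norm at most $d$ are joined to each other, so the graph is connected.

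Let $\phi$ be the standard normal density on $\mathbb R^D$. Since $kp(1-p)^{k-1}\le1$, the supposition fails with probability at most
$$\int_{\|x\|>d}k(1-p(x))^{k-1}\phi(x)\,dx\le\int_{\|x\|>d}\frac{\phi(x)}{p(x)}\,dx\le C\int_d^\infty r^{D-1}e^{-(d-2)r/2}\,dr ,$$
which tends to zero. ∎

**Proof of Proposition 4.4.** (a) Replace the columns one at a time by independent copies. By the definition of absolute regularity, each replacement changes the distribution by at most $\beta_{\rm mix}(\ell)$ in total variation. The resulting product distribution satisfies (A1) and (A2).

(b) Let $\hat\beta_{ia}$ be the least squares estimate and $\bar\beta_{ia}$ the average of $\beta_i(t/T)$ on block $a$. With sums taken over this block, put
$$\hat\Gamma_a=\frac1b\sum X_tX_t',\qquad e_{ia}=\frac1{\sqrt b}\sum X_t\varepsilon_{it},\qquad d_{ia}=\frac1{\sqrt b}\sum(X_tX_t'-\Gamma)\big(\beta_i(t/T)-\bar\beta_{ia}\big).$$
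Then $\sqrt b(\hat\beta_{ia}-\bar\beta_{ia})=\hat\Gamma_a^{-1}(d_{ia}+e_{ia})$. Summability of the autocovariances and Lipschitz continuity give
$$\sum_a\mathbb E\|d_{ia}\|^2=O(nb^2/T^2)=o(1),\qquad\sum_a\mathbb E\|\hat\Gamma_a-\Gamma\|^2=O(n/b)=O(T^{-2/q}).$$
Let $G_{ia}$ be the increment of $b^{-1/2}\Sigma^{1/2}W_i$ over block $a$. The coupling yields $\sum_a\|e_{ia}-G_{ia}\|^2=o_p(nT^{2/q}/b)=o_p(1)$. Moreover, $\max_a\|G_{ia}\|^2=O_p(\log T)$. Together, these bounds show that
$$\Upsilon^2:=\sum_{i,a}\big\|\sqrt b\,\hat\beta_{ia}-\sqrt b\,\bar\beta_{ia}-\Gamma^{-1}G_{ia}\big\|^2=o_p(1).$$
The array with entries $\sqrt b\,\bar\beta_{ia}+\Gamma^{-1}G_{ia}$, plus the added noise, satisfies (A1) and (A2). Two normal distributions with covariance $\sigma_0^2I$ and means at distance $x$ are within $x/\sigma_0$ in total variation. Hence $\zeta\le\mathbb E\min\{1,\Upsilon/\sigma_0\}\to0$. ∎
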